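# Dimension Reducing Shannon-Kotel'nikov Mappings at High SNR: The Optimal Gap to OPTA at Fixed Bandwidth Ratio is (ln M)/M

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the smallest mean squared error with which $M$ independent Gaussian samples can be sent over $N<M$ uses of a Gaussian channel with an average power constraint. Let $D$ be the optimal performance theoretically attainable (OPTA) with unlimited delay. If $N/M$ is bounded away from one and $D\le 1/(M^2\ln M)$, the smallest error over all mappings is
$$D\Big(1+\frac{\ln M+O(1)}{M}\Big).$$
Thus there is no dispersion term of order $M^{-1/2}$ at high SNR, but a logarithmic loss is unavoidable. The lower bound needs only $D\le1/2$, so it also applies at fixed SNR. The upper bound is attained by a Shannon-Kotel'nikov mapping made of flat patches. In the limit of infinite SNR, the same law holds for every memoryless source with a bounded, compactly supported, Riemann integrable density. For arbitrary $M>N$, the two bounds on the numerator differ by $\ln(M/(M-N))+O(1)$.

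**Index Terms.** Joint source channel coding, analog mappings, bandwidth compression, finite delay, OPTA.

## I. Introduction

When source and channel are Gaussian and have the same bandwidth, linear transmission attains OPTA without delay [4], [5]. For different bandwidths, Shannon [2] and Kotel'nikov [3] proposed direct nonlinear mappings, now named Shannon-Kotel'nikov (S-K) mappings. Many have been found by geometric reasoning, numerical optimization and machine learning [6]-[9]. They are usually compared with OPTA, since the best performance at a given dimension is unknown.

Floor and Ramstad [1] raise this open question, and ask what is gained by increasing the dimension of a mapping. For dimension reduction they split the distortion into an approximation part and a channel part, and assume that a tube around the signal surface fills the source space. Their Proposition 8 concludes that OPTA is potentially reached as $M\to\infty$. Stirling's formula, applied to the expression in its proof, gives a relative loss $(\ln M+O(1))/M$ at fixed $N/M$. That calculation neither produces a mapping nor excludes better mappings of another kind. The present paper does both, at high SNR.

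Earlier finite delay results fall into three groups.

* For the probability of excess distortion, the back-off is of order $M^{-1/2}$ [10], [11]. This does not determine the mean distortion.
* For mean distortion, Kochman, Ordentlich and Polyanskiy [12] proved a lower bound of order $M^{-1/2}$ for a binary source and channel under bandwidth *expansion*. They point out that their method does not cover compression, and that separate coding loses order $\sqrt{\ln M/M}$.
* Generalized data processing inequalities [13]-[15] improve on OPTA at finite dimension. To our knowledge, they have not given a bound of the correct order in $M$ for compression.

The loss found here is the familiar one for lossy source coding with a *noiseless* channel [16], [17]. To this order, the channel noise therefore adds no delay penalty at high SNR.

The lower bound must cover all measurable mappings, where there is no surface to work with. Its first step is a hypothetical second reception of the transmitted vector. Since $N<M$, the two reconstruction errors must share a large common part, which replaces the approximation error of [1]. The second step shows that this common part confines the source vector to a thin shell around its reconstruction. OPTA requires a Gaussian error, and the shell has small Gaussian probability.

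Several ingredients are borrowed. Comparison with an auxiliary law is standard [18], auxiliary receivers appear in [12], [19], and optimal encoders for a fixed decoder appear in [8]. Integration along rays is used for convex sets by Nazarov [20]. The construction is a hybrid scheme in the spirit of [2], [6], with ordered decoding regions as in Feinstein's lemma [21].

Section II formulates the problem and states the main result. Section III develops the lower bound and Section IV the construction. Section V treats other sources, and Section VI discusses what remains open. The longer proofs are in the appendices.

## II. Problem formulation and preliminaries

Let $M>N\ge1$, $k=M-N$ and $r=N/M$. The source is $X\sim\mathcal N(0,I_M)$, except in Section V. An $M{:}N$ mapping is a pair of measurable functions $f:\mathbb R^M\to\mathbb R^N$ and $g:\mathbb R^N\to\mathbb R^M$ with $E|f(X)|^2\le NP$. The noise $n\sim\mathcal N(0,I_N)$ is independent of $X$, so $P$ is the SNR. The distortion is
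$$D_t=\frac1M E|X-g(f(X)+n)|^2 ,$$
and $D^*$ is its infimum over all mappings.

### A. OPTA

OPTA and the normalized gap to it are
$$D=(1+P)^{-r},\qquad G=M\Big(\frac{D^*}{D}-1\Big).$$

**Theorem 1.** *Gap to OPTA for dimension reducing mappings.* There is an absolute constant $C$ such that, for all $M>N\ge1$ and $P>0$:

i) If $D\le1/2$, then $G\ge\ln(k^2/M)-C$.

ii) If $D\le1/(M^2\ln M)$, then $G\le\ln k+C$.

In particular, if $N\le(1-\varepsilon)M$ and $D\le1/(M^2\ln M)$, then
$$|G-\ln M|\le C+2\ln(1/\varepsilon).$$

### B. Notation and relevant facts

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\phi_v$ for the density of $\mathcal N(0,vI)$, $\omega_m$ for the volume of the unit ball in $\mathbb R^m$, and $u_+=\max(u,0)$.

For probability laws $\mathbb P,\mathbb Q$, a function $F$ and an event $A$, relative entropy satisfies
$$E_{\mathbb P}F\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\ln E_{\mathbb Q}e^F,\tag{1}$$
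$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\ln\frac1{\mathbb Q(A)}-\ln2 .\tag{2}$$
Stirling's formula and the log-convexity of $\Gamma$ give
$$\omega_k\ge c\,k^{-1/2}(2\pi e/k)^{k/2},\qquad \Gamma(1+2/k)\le2^{1/k}.\tag{3}$$

We also use two published results.

*Rogers* [22]: In every dimension there is a lattice whose covering radius is at most three times its packing radius.

*Zador* [17]: The best $J$-point quantizer for the uniform law on $[0,1]^k$ has mean squared error $(Z_k+o(1))J^{-2/k}$ per coordinate as $J\to\infty$, where $Z_k\le\Gamma(1+2/k)/(k\,\omega_k^{2/k})$. By (3),
$$(2\pi eZ_k)^k\le Ck.\tag{4}$$

## III. Distortion analysis for arbitrary mappings

In this section $D\le1/2$. Fix a mapping $(f,g)$ with finite distortion. Projecting $g$ onto a sufficiently large ball increases $D_t$ by an arbitrarily small amount, so we assume that $g$ is bounded.

### A. The gap as a relative entropy

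Let $\mathbb Q$ be the law on $\mathbb R^M\times\mathbb R^N$ with density $\phi_{1+P}(y)\,\phi_D(x-g(y))$. A system attaining OPTA with this decoder would have this joint law. Since $D^M(1+P)^N=1$,
$$\begin{aligned}\iota(x,z,y)&:=\ln\frac{\phi_1(x)\phi_1(y-z)}{\phi_{1+P}(y)\phi_D(x-g(y))}\\&=\frac12\Big(\frac{|x-g(y)|^2}{D}-|x|^2+\frac{|y|^2}{1+P}-|y-z|^2\Big).\end{aligned}\tag{5}$$
Define
$$\ell(x,z)=E\,\iota(x,z,z+n),\qquad w(x)=\min_z\ell(x,z).$$
The function $\ell$ is continuous, and tends to infinity with $|z|$, locally uniformly in $x$. Hence there is a measurable minimizer $z(x)$. Comparison with $z=0$ shows that $|z(x)|$ grows at most linearly in $|x|$.

From now on $Y=z(X)+n$, and $\mathbb P$ is the law of $(X,Y)$. The encoder $z(\cdot)$ need not satisfy the power constraint.

**Proposition 1.** *Gap and relative entropy.* The number $L=E\,w(X)$ equals $\mathrm{KL}(\mathbb P\|\mathbb Q)$, and
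$$0\le2L\le M(D_t/D-1).$$

*Proof:* The log-likelihood ratio of $\mathbb P$ to $\mathbb Q$ is $\iota(x,z(x),y)$, which gives the identity and $L\ge0$. Further, $L\le E\,\ell(X,f(X))$, and by (5)
$$2E\,\ell(X,f(X))=M\frac{D_t}{D}-M+\frac{E|f(X)|^2+N}{1+P}-N\le M\Big(\frac{D_t}{D}-1\Big).\qquad\square$$

### B. Approximation error

Put $b=(1-D)/D\ge1$, and define
$$e(x,y)=\sqrt b\,\Big(x-\frac{g(y)}{1-D}\Big),\qquad t(x)=E\,e(x,z(x)+n).$$
Here $e$ is the normalized error, with the shrinkage factor $1-D$ of the decoder removed. Its noise average $t$ corresponds to the approximation error in [1].

Expanding (5) shows that $\ell(x,z)-\frac12E|e(x,z+n)|^2$ does not depend on $x$. Since $w(x')\le\ell(x',z(x))$, we obtain
$$w(x')\le w(x)+\langle t(x),\Delta\rangle+\tfrac12|\Delta|^2,\qquad \Delta=\sqrt b\,(x'-x).\tag{6}$$
Note that $\Delta=e(x',y)-e(x,y)$ for every $y$.

**Definition 1.** *Regular pairs.* The set $\mathcal E$ consists of the pairs $(x,y)$ with
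$$\langle e(x,y),t(x)\rangle\ge k/8,\qquad \big||e(x,y)|^2-M\big|\le k/16 .$$

**Lemma 1.** *The approximation error is unavoidable.* If $L\le M$, then
$$\mathbb P(\mathcal E^c)\le C\sqrt{M(1+L)}/k .$$

*Proof:* See Appendix A.1. $\square$

### C. Confinement to a thin shell

By (6), $w$ falls quickly when the error of a regular pair is shortened. Each ray can therefore meet a level band of $w$ in only a short set of regular points. For an integer $j$, let $A_j=\{(x,y):j-1<w(x)\le j\}$.

**Lemma 2.** *Shell bound.* For every integer $j$,
$$\mathbb Q(\mathcal E\cap A_j)\le51\sqrt M/k .$$

*Proof:* See Appendix A.2. $\square$

**Proposition 2.** *Lower bound.* $L\ge\ln(k/\sqrt M)-C$.

*Proof:* See Appendix A.3. $\square$

Propositions 1 and 2 prove Theorem 1 i).

## IV. Mapping construction

Write $x=(x_1,x_2)\in\mathbb R^N\times\mathbb R^k$. The signal surface consists of parallel $N$-dimensional discs. The choice of disc approximates $x_2$, while $x_1$ is sent linearly within the disc. The discs are placed at random and may overlap in the channel space. The encoder avoids anomalous errors by using only the parts that are safe from overlap.

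Choose a lattice $\mathcal L\subset\mathbb R^N$ with packing radius $1/3$ and covering radius at most $1$. Let $\mathcal V$ be its Voronoi cell. Set
$$a=D^{-1/2},\quad \rho=\tfrac1{20},\quad R=a\rho,\quad A^2=\frac{NP}{N+2},$$
$$\gamma^2=6\ln\frac1D,\quad v=1+\frac6k,\quad T^2=4M+8\ln\frac1D .$$
Here $a$ is the amplification within a disc, and $\gamma$ is a guard distance. Let
$$\psi(u)=\Pr\{|u+n|\le R+2\gamma\}.$$

*Patches.* For $i=1,\dots,J$, draw $s_i$ and $u_i$ uniformly in $\mathcal V$, and $d_i\sim\mathcal N(0,vI_k)$, all independently. The number $J$ is given in (12). For $m\in\mathcal L$, patch $(i,m)$ has source center $(s_i+m,d_i)$ and channel center
$$c_{i,m}=A(s_i+m+u_i).$$

**Definition 2.** *Usable index.* The index $i$ is usable for $x$ if:

1. $|x_1-s_i-m|\le\rho$ for some $m\in\mathcal L$. This $m$ is unique, and we put $z_i=c_{i,m}+a(x_1-s_i-m)$.
2. $\langle x_1,z_i-Ax_1\rangle\le0$.
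3. $\sum_{j<i}\sum_{m'\in\mathcal L}\psi(z_i-c_{j,m'})\le D^3$.

Condition 2 controls the power, and condition 3 controls anomalous errors.

*Encoder.* Let $\tau(x)$ be the least value of $|x_2-d_i|$ over usable $i$, or $\infty$ if there is none. If $\tau(x)\le1$, send $z_i$ for the first minimizing index. Otherwise send $0$.

*Decoder.* Given $y$, find the least $i$ with $|y-c_{i,m}|\le R+2\gamma$ for some $m$. Form
$$\big(s_i+m+(y-c_{i,m})/a,\ d_i\big)$$
and project it onto the ball of radius $T$ about the origin. If there is no such $i$, output $0$.

Before the final projection, the decoder has the same metric tensor $D\,I_N$ on every patch. It is thus a piecewise continuous, shape preserving S-K mapping in the sense of [1].

**Proposition 3.** *Distortion of the patch mapping.* There is an absolute constant $D_0>0$ such that, if $D\le\min\{D_0,1/(M^2\ln M)\}$, every realization satisfies the power constraint, and some realization has
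$$MD_t\le D(M+\ln k+C).$$

*Proof:* See Appendix B. $\square$

If $D_0<D\le1/(M^2\ln M)$, then $M$ is bounded, and the zero mapping gives $G\le M/D_0\le C$. This completes the proof of Theorem 1 ii).

## V. Asymptotic analysis for other sources

Now let $X$ have i.i.d. components with a bounded, compactly supported, Riemann integrable density $p_1$. Scale the source so that each component has differential entropy $\frac12\ln(2\pi e)$. Then $D=(1+P)^{-r}$ is the distortion given by the Shannon lower bound, and its ratio to OPTA tends to one as $P\to\infty$ [23]. Define $G$ as before.

**Theorem 2.** *Gap to OPTA in the limit of high SNR.* For such a source there is a constant $C_p$, depending only on $p_1$, such that for all $M>N\ge1$
$$\ln\frac{k^2}{M}-C_p\le\liminf_{P\to\infty}G\le\limsup_{P\to\infty}G\le\ln k+C_p .$$

*Proof:* See Appendix C. $\square$

## VI. Summary, discussion and extensions

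At high SNR and fixed bandwidth ratio $r<1$, the best $M{:}N$ mapping exceeds OPTA by the relative amount $(\ln M+O(1))/M$. The volume calculation of [1] thus gives the right limit and the right first correction. Flat parallel patches attain this performance. Curved surfaces, digital codes and learned mappings can improve only the $O(1/M)$ term.

The following questions are not settled here.

**1) Nearly equal dimensions:** For $k=o(M)$ the bounds do not match, and for $k\le\sqrt M$ the lower bound is void. We expect $G=\ln k+O(1)$ at high SNR throughout, but have not proved it.

**2) Fixed SNR:** Theorem 1 i) applies as $M\to\infty$ with $P$ and $r$ fixed and $D\le1/2$. Theorem 1 ii) does not, and the true gap may then be of larger order.

**3) Small dimensions:** The constants are large and have not been optimized. The theorems give no useful numerical value for cases such as $3{:}2$.

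## Appendix A. Proofs for Section III

### A.1 Proof, Lemma 1

Let $\Theta=\sqrt{M(1+L)}$. For random variables, write $U\simeq V$ if $E|U-V|\le C\Theta$. Expectations refer to the actual system unless $\mathbb Q$ is indicated.

*Step 1: One reception.* Suppose that $U$ is $\chi^2$ distributed under $\mathbb Q$, with $m\le M$ degrees of freedom. Then $\ln E_{\mathbb Q}e^{\pm\lambda(U-m)}\le2M\lambda^2$ for $0\le\lambda\le1/4$. Apply (1) with $F=\lambda|U-m|$ and $\lambda=\frac16\sqrt{(1+L)/M}$. This gives $U\simeq m$.

Put $W=(X-g(Y))/\sqrt D$. Under $\mathbb Q$ it is standard Gaussian and independent of $Y$. Hence
$$|W|^2\simeq M,\qquad \frac{|Y|^2}{1+P}\simeq N.\tag{7}$$
Also $|X|^2\simeq M$, because the source is Gaussian.

Write $\langle W,g(Y)\rangle=|g(Y)|\,\xi$, where $\xi$ is standard normal under $\mathbb Q$. Applying (1) to $\xi^2/4$ gives $E\xi^2\le C(1+L)$. Moreover, $E|g(Y)|^2\le2M+2D\,E|W|^2\le CM$. By the Cauchy-Schwarz inequality $\langle W,g(Y)\rangle\simeq0$, and so $\langle W,X\rangle\simeq\sqrt D\,M$.

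The vector $e=e(X,Y)$ equals $(W-\sqrt D\,X)/\sqrt{1-D}$, and $1-D\ge1/2$. Therefore
$$|e|^2\simeq M,\qquad\langle e,X\rangle\simeq0.\tag{8}$$

*Step 2: Two receptions.* Let $Y'=z(X)+n'$ with independent noise $n'$. Put $e'=e(X,Y')$ and $\bar e=(e+e')/2$. The relations (7) and (8) also hold for the primed variables. Define
$$D_2=(1+2P)^{-r},\qquad b_2=\frac{1-D_2}{D_2},\qquad \tilde x=\frac{g(Y)+g(Y')}{2(1-D)}.$$

Consider the following auxiliary law for $(X,Y,Y')$. The vectors $(Y+Y')/\sqrt2$ and $(Y-Y')/\sqrt2$ are independent, with densities $\phi_{1+2P}$ and $\phi_1$. Given these, $X\sim\mathcal N((1-D_2)\tilde x,D_2I)$. Since $Y-Y'=n-n'$, the log-likelihood ratio $\iota_2$ of the actual law to this law satisfies
$$2\iota_2=\frac{|X-(1-D_2)\tilde x|^2}{D_2}-|X|^2+\frac{|Y+Y'|^2}{2(1+2P)}-\frac{|n+n'|^2}{2}.$$
We have $Ee^{-\iota_2}\le1$, and hence $E(-\iota_2)_+\le1$.

The identity $|Y+Y'|^2/2=|Y|^2+|Y'|^2-|n-n'|^2/2$ and (7) show that the last two terms together are $\simeq0$. For the first term, use
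$$X-(1-D_2)\tilde x=D_2X+(1-D_2)\bar e/\sqrt b .$$
By (8), $\langle\bar e,X\rangle\simeq0$ and $|\bar e|^2\simeq(M+\langle e,e'\rangle)/2$. Also $1\le b\le b_2\le2b$, where the last inequality follows from Step 3. Consequently,
$$2\iota_2\simeq(1-D_2)\frac{b_2}{2b}\Big[\langle e,e'\rangle-M\Big(\frac{2b}{b_2}-1\Big)\Big].\tag{9}$$
The factor before the bracket is at least $1/4$.

*Step 3: Effect of $N<M$.* Since $D\le1/2$, we have $P\ge1$. For $0\le s\le P$, it follows that $(1+s+P)/(1+s)\ge3/2$. Thus
$$b_2-b=\int_0^Pr(1+s+P)^{r-1}ds\le(2/3)^{1-r}\int_0^Pr(1+s)^{r-1}ds\le\Big(1-\frac{k}{3M}\Big)b .$$
The last step uses the convexity of $\theta\mapsto(2/3)^\theta$ on $[0,1]$. Hence $M(2b/b_2-1)\ge k/6$, and (9) yields
$$E\big(k/6-\langle e,e'\rangle\big)_+\le C\Theta .$$
Since $E[e'\mid X,Y]=t(X)$, Jensen's inequality gives the same bound with $t(X)$ in place of $e'$. Markov's inequality, applied to this bound and to (8), proves the lemma. $\square$

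### A.2 Proof, Lemma 2

Fix $y$ and a unit vector $\theta$. Suppose that $(x,y)$ and $(x',y)$ belong to $\mathcal E\cap A_j$, with $e(x,y)=s\theta$, $e(x',y)=s'\theta$ and $0<s'<s$.

Definition 1 gives $s^2-s'^2\le k/8$, so $s-s'\le k/(8s)$. It also gives $\langle t(x),\theta\rangle\ge k/(8s)$. By (6),
$$-1<w(x')-w(x)\le-(s-s')\frac{k}{8s}+\frac{(s-s')^2}{2}\le-(s-s')\frac{k}{16s}.\tag{10}$$
Since $s^2\le17M/16$, the admissible radii on this ray form a set of diameter at most $17\sqrt M/k$.

Under $\mathbb Q$, given $Y=y$, the vector $e$ is Gaussian with covariance $(1-D)I$. Given also its direction $\theta$, its length has a density
$$h(s)\propto s^{M-1}\exp\Big(-\frac{(s-s_0)^2}{2(1-D)}\Big),\qquad s>0,$$
for some real $s_0$. On $s\ge\sqrt M/2$ we have $(\ln h)''\ge-6$.

An admissible radius satisfies $s-\frac12\ge\sqrt M/2$, because $s^2\ge15M/16$ and $M\ge2$. So for $|u|\le\frac12$,
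$$\tfrac12\big(h(s+u)+h(s-u)\big)\ge\sqrt{h(s+u)h(s-u)}\ge e^{-3/4}h(s).$$
Integrating over $u$ gives $h(s)\le e^{3/4}<3$. The conditional probability of $\mathcal E\cap A_j$ is therefore at most $51\sqrt M/k$. Averaging over $y$ and $\theta$ completes the proof. $\square$

### A.3 Proof, Proposition 2

Let $\Lambda=\ln(k/(51\sqrt M))$. Since $L\ge0$, we may assume that $0\le L<\Lambda$. Then $L\le M$, and Lemma 1 gives
$$\Lambda\,\mathbb P(\mathcal E^c)\le C\Lambda\sqrt{1+\Lambda}\,e^{-\Lambda}\le C .$$

Put $\pi_j=\mathbb P(A_j)$, and $\varepsilon_j=\mathbb P(\mathcal E^c\mid A_j)$ when $\pi_j>0$. The event $A_j$ depends only on $X$, so
$$\mathrm{KL}\big(\mathbb P(\cdot\mid A_j)\,\|\,\mathbb Q\big)=E[w(X)\mid A_j]-\ln\pi_j\le j-\ln\pi_j .$$
By (2) and Lemma 2, the left side is at least $(1-\varepsilon_j)\Lambda-\ln2$. Thus
$$\pi_j\le2\exp\big(\varepsilon_j\Lambda-(\Lambda-j)\big).$$
For each $j<\Lambda$, it follows that either $\pi_j\le2e^{-(\Lambda-j)/2}$ or $\Lambda-j<2\varepsilon_j\Lambda$. Summing over both cases,
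$$\sum_{j<\Lambda}\pi_j(\Lambda-j)\le C+2\Lambda\,\mathbb P(\mathcal E^c)\le C .$$
Finally, $L\ge\sum_j\pi_j(j-1)\ge\Lambda-C$. $\square$

## Appendix B. Proof of Proposition 3

*Step 1: Parameters.* The function $D\ln(1/D)$ increases on $(0,1/e)$. Hence $D\le1/(M^2\ln M)$ implies $M^2D\ln(1/D)\le3$. Also $1+P\ge1/D$. We obtain
$$P\ge\frac1{2D}\ge N,\qquad a\le3A,\qquad \frac{N\gamma}{R}\le85.\tag{11}$$
Choose $D_0$ so small that $\gamma\ge7$ and $2\gamma\le R$ for all $D\le D_0$. Then $N/(2R)\le\gamma$.

Two channel centers with the same index are at least $2A/3$ apart, whereas $2(R+2\gamma)\le a/5\le3A/5$. The lattice point found by the decoder is therefore unique.

*Step 2: Power.* Under condition 1 of Definition 2, put $h=x_1-s_i-m$. Then
$$z_i=A(x_1+o),\qquad o=u_i-(1-a/A)h,\qquad |o|\le1+2\rho<\sqrt2 .$$
Condition 2 says that $\langle x_1,o\rangle\le0$. Hence $|f(x)|^2\le A^2(|x_1|^2+2)$, and $E|f(X)|^2\le NP$ for every realization.

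*Step 3: Anomalous errors.* Suppose that a usable index is sent. Then
$$E|ah+n|\le\sqrt{R^2+N}\le R+\gamma .$$
By Gaussian concentration, the received vector leaves its own decoding ball with probability at most $e^{-\gamma^2/2}=D^3$. By condition 3, it enters a ball of smaller index with probability at most $D^3$. The correct patch is thus decoded with probability at least $1-2D^3$.

*Step 4: Probability that an index is usable.* If $|u|=R+3\gamma+s$ with $s\ge0$, projecting the noise on $u$ gives
$$\psi(u)\le e^{-(\gamma+s)^2/2}\le D^3e^{-s^2/2}.$$
Let $\xi\ge0$ have tail $\Pr\{\xi>s\}=e^{-s^2/2}$. By (11),
$$\begin{aligned}\int\min\{1,\psi(u)/D^3\}\,du&\le\omega_NE(R+3\gamma+\xi)^N\\&\le\omega_NR^NEe^{N(3\gamma+\xi)/R}\le C_1\omega_NR^N,\end{aligned}$$
where $C_1$ is an absolute constant. Set
$$J=\Big\lceil\frac{A^N|\mathcal V|}{4C_1\omega_NR^N}\Big\rceil.\tag{12}$$

Fix $x$ and $i\le J$, and condition on all patches of smaller index.

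* Condition 1 holds with probability $\omega_N\rho^N/|\mathcal V|$.
* Given condition 1, $h$ is uniform in a ball about the origin and independent of $u_i$. Thus $o$ is symmetric, and condition 2 holds with probability at least $1/2$.
* Given any $s_i$ satisfying condition 1, $z_i$ is uniform on a fundamental domain of $A\mathcal L$. If condition 3 fails, then $\sum_{j<i}\sum_{m'}\min\{1,\psi(z_i-c_{j,m'})/D^3\}\ge1$. This sum has mean at most $(i-1)C_1\omega_NR^N/(A^N|\mathcal V|)\le1/4$.

Hence $i$ is usable with conditional probability at least $\omega_N\rho^N/(4|\mathcal V|)$.

*Step 5: Approximation distortion.* Usability does not depend on $d_i$. For $s\le1$, Jensen's inequality over a ball centered at $x_2$ gives
$$\Pr\{|x_2-d_i|\le s\}\ge e^{-1/2}\omega_ks^k\phi_v(x_2).$$
By (12), and since $P\ge N$,
$$J\,\frac{\omega_N\rho^N}{|\mathcal V|}\ge c\Big(\frac Aa\Big)^N=cD^{-k/2}\Big(1+\frac1P\Big)^{-N/2}\Big(1+\frac2N\Big)^{-N/2}\ge cD^{-k/2}.$$
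Revealing the patches in order, and using (3), we obtain for $0\le s\le1$
$$\Pr\{\tau(x)>s\}\le e^{-\kappa(x)s^k},\qquad \kappa(x)=\frac{c}{\sqrt k}\Big(\frac{2\pi e}{kD}\Big)^{k/2}\phi_v(x_2).\tag{13}$$

Let $0<\beta\le6/k$. Then $v-\beta\ge1$, so $-\ln(1-\beta/v)\le\beta$. Also $v^{k/2}\le e^3$. Therefore
$$E\,\phi_v(X_2)^{-\beta}=(2\pi v)^{\beta k/2}(1-\beta/v)^{-k/2}\le\big(e^3(2\pi e)^{k/2}\big)^\beta,$$
and so
$$E\,\kappa(X)^{-\beta}\le(C\sqrt k)^\beta(kD)^{\beta k/2}.$$
Take $\beta=2/k$, and average over the source and the patches. By (13) and (3),
$$\begin{aligned}E[\tau^2;\tau\le1]&\le E\int_0^\infty2s\,e^{-\kappa s^k}ds=\Gamma(1+2/k)\,E\kappa^{-2/k}\\&\le kD(Ck)^{1/k}\le D(k+\ln k+C).\end{aligned}\tag{14}$$
Next take $\beta=6/k$. Since $e^{-\kappa}\le C\kappa^{-\beta}$ uniformly for $0<\beta\le6$,
$$\Pr\{\tau>1\}\le C(kD)^3.\tag{15}$$

*Step 6: Total distortion.* If $|X|\le T$, $\tau\le1$ and the correct patch is decoded, the squared error is at most $|n|^2/a^2+\tau^2$. In every other case it is at most $4\max\{T^2,|X|^2\}$. By Step 3, (14) and (15), the average of $MD_t$ over the patches is at most
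$$ND+D(k+\ln k+C)+CT^2(kD)^3+4E[|X|^2;|X|>T].$$
The third term is at most $CD$, since
$$T^2k^3D^2\le4M^4D^2+8M^3D^2\ln(1/D)\le C .$$
For the fourth term, $|x|^2\le8e^{|x|^2/8}$ gives
$$E[|X|^2;|X|>T]\le8e^{-T^2/8}Ee^{|X|^2/4}=8De^{-M/2}2^{M/2}\le8D .$$
Some realization is no worse than the average. $\square$

## Appendix C. Proof of Theorem 2

Let $p$ be the density of $X$. Constants in this appendix may depend on $p_1$. The variable $-\ln p_1(X_1)$ has a finite moment generating function on $(-\infty,1]$. In particular it has finite variance, so $2\ln p(X)+M\ln2\pi$ has mean $-M$ and variance at most $C_pM$.

### C.1 Lower bound

Keep $\mathbb Q$ as in Section III. In (5), replace $\phi_1(x)$ by $p(x)$, so that $-|x|^2$ becomes $2\ln p(x)+M\ln2\pi$. Proposition 1 is unchanged. Now put $e(x,y)=(x-g(y))/\sqrt D$, and define $t$ as before. For $p(x),p(x')>0$, inequality (6) holds with $\Delta=(x'-x)/\sqrt D$ and the extra term $\ln p(x')-\ln p(x)$ on the right.

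*Lemma 1.* The relations (7) hold as before, with $W=e$. In the auxiliary law for two receptions, take $X$ to be conditionally $\mathcal N((g(Y)+g(Y'))/2,D_2I)$. The channel terms are unchanged, and
$$2\iota_2\simeq\frac D{D_2}|\bar e|^2-M\simeq\frac{D}{2D_2}\Big[\langle e,e'\rangle-M\Big(\frac{2D_2}D-1\Big)\Big].$$
Here $1\le D/D_2\le2^r$, so $M(2D_2/D-1)\ge k\ln2>k/6$. Lemma 1 follows as before.

*Lemma 2.* Add to Definition 1 the requirement that $\ln p(x')\le\ln p(x)+1$ whenever $|x'-x|<\sqrt{DM}$. Since $p$ is continuous almost everywhere, this increases $\mathbb P(\mathcal E^c)$ by $o(1)$ as $P\to\infty$, uniformly in the mapping. The two points in (10) are within this distance, so the right side of (10) increases by at most $1$. The bound $h(s)<3$ still holds. Thus Lemma 2 holds with $102$ in place of $51$.

The argument of Appendix A.3 now gives $L\ge\ln(k/\sqrt M)-C_p-o(1)$. $\square$

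### C.2 Upper bound

For $M\ge3$, let $I=\int p^{1-2/M}$. Expanding the moment generating function of $-\ln p_1(X_1)$ at $0$ gives
$$I\le2\pi e\cdot e^{C_p/M}.\tag{16}$$
For $M=2$, let $I$ be the area of a square containing the support. Then (16) holds after enlarging $C_p$.

*Step 1: Matching source and channel cubes.* Fix $\eta\in(0,1/2)$. By Riemann integrability, there is a step function $\bar p\ge p$, supported on finitely many cubes, with
$$\int\bar p\le1+\eta,\qquad\int_{\bar p>0}\bar p^{\,1-2/M}\le I+\eta .$$
On $\mathbb R^N$, choose a similar step function $0\le q\le(1+2\eta)\phi_1$ with $\int q>1+\eta$.

For small $\mu>0$, cover each cube of $\bar p$ by a grid of cubes of volume $\mu/\bar p$. Pack each cube of $q$ with a grid of cubes of volume $\mu/q$. Each source vector is assigned to a small cube in the grid of its own large cube. As $\mu\to0$, the numbers of small cubes are asymptotic to $\mu^{-1}\int\bar p$ and $\mu^{-1}\int q$. Hence the source cubes can be assigned injectively to channel cubes.

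Average over all such assignments. For sufficiently small $\mu$, one of them satisfies
$$\sum\mu\,(q/\bar p)^{2/M}\le(I+2\eta)\int q^{1+2/M},\tag{17}$$
where the sum runs over the assigned pairs. Fix it, and dilate the channel space by $\sqrt P$. Each channel cube is used with probability at most $\mu$. So, for small $\mu$, any encoder respecting the assignment has power at most $(1+3\eta)P$.

*Step 2: Mapping within a pair.* Let the source cube have side $l$ and the channel cube side $\lambda\sqrt P$. Then $l^M=\mu/\bar p$ and $\lambda^N=\mu/q$. Divide the channel cube into $m^N$ equal subcubes. Quantize $x_2$ with $m^N$ points, and let the index select a subcube. Map $x_1$ affinely onto the middle of that subcube, with amplification
$$\alpha=(1-\eta)\lambda\sqrt P/(ml).$$
The decoder identifies the subcube and inverts the affine map. It outputs $0$ outside all assigned cubes.

Choose $m$ so that $\alpha^{-2}$ and $Z_kl^2m^{-2N/k}$ are asymptotically equal as $P\to\infty$. Then $m\to\infty$, and their common value is asymptotic to
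$$d=Z_k^{k/M}\,(q/\bar p)^{2/M}\big((1-\eta)^2P\big)^{-r}.$$
The margin in each subcube grows like $P^{r/2}$. Anomalous errors thus have probability $o(P^{-r})$, and all errors are bounded. Since $p\le\bar p$, the pair contributes at most $\mu d(1+o(1))$ to $D_t$.

*Step 3: Summation.* Sum over the pairs using (17), replace $P$ by $P/(1+3\eta)$, and let $\eta\to0$. This gives
$$\limsup_{P\to\infty}\frac{D^*}{D}\le Z_k^{k/M}\,I\int_{\mathbb R^N}\phi_1^{1+2/M}.$$
The integral equals $(2\pi)^{-r}(1+2/M)^{-N/2}\le(2\pi e)^{-r}e^{1/M}$. By (4) and (16), the right side is at most $\exp((\ln k+C_p)/M)$. Since $(\ln k)^2/M$ is bounded, $\limsup_{P\to\infty}G\le\ln k+C_p$. $\square$
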